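# A short existence proof for weak Pareto efficient, envy-free random allocations under concave utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Vakarova (2026) showed that a weak Pareto efficient, envy-free random allocation exists under the following assumptions: there are finitely many agents, the feasible deterministic allocations form a nonempty, compact, metrizable and permutation-invariant set, and each agent has a continuous, concave utility for her own lottery. I give a short proof of this theorem under the same assumptions.

The proof uses each agent's envy as her welfare weight. It consists of one exchange along a cycle, one observation about convexity, and one application of Brouwer's theorem in finite dimension. It needs no search over weights, no perturbation and no passage to a limit.

**Keywords:** fair division, random allocation, Brouwer's theorem

## 1. Introduction

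Whether an efficient allocation can be free of envy has been a central question of fair division since Foley [11] and Varian [15]. With indivisible goods a positive answer requires lotteries, which Hylland and Zeckhauser [12] obtained from a pseudo-market with equal budgets. Vakarova [14, Theorem 4.8] showed that weak efficiency needs no market structure. It is enough that the allocation space be compact, metrizable and symmetric in the agents, and that utilities over lotteries be continuous and concave.

Existence proofs that do without a market usually search for welfare weights whose optimal allocation is envy-free. The optimum need not be unique and can jump as the weights move. One must therefore either perturb the welfare problem and remove the perturbation afterwards, or use a fixed point theorem for correspondences on pairs of weights and allocations.

My contribution is a proof of Vakarova's theorem that avoids this search. Call an allocation $q$ an *objection* to an allocation $p$ if it makes everyone better off, or if it raises the sum of utilities weighted by the agents' envies at $p$. If someone is envious at $p$, passing lotteries along a cycle produces an objection. An allocation with no objection is therefore both weak Pareto efficient and envy-free.

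The key observation is that the two kinds of objection together form a convex set. If nobody is envious, there are no objections of the second kind. If somebody is, every objection of the first kind is also of the second kind. Now if every allocation had an objection, Brouwer's theorem would give an allocation that is an average of objections to itself, which convexity rules out.

Section 2 compares the argument with earlier ones. Section 3 states the model, and Section 4 contains the whole proof. Section 5 applies the argument to two related settings, and Section 6 closes the paper.

## 2. Literature review

Varian [15] observed that an efficient allocation admits no cycle of envy, since the agents on the cycle could exchange their bundles. Lemma 4.2 below is a variant of his argument.

Vakarova [14] proves the theorem by the method of Echenique, Miralles, and Zhang [9]. She subtracts a small symmetric penalty from weighted welfare. The penalty is built from a continuous, strictly convex function on lotteries, which exists by a theorem of Hervé. Berge's theorem gives continuity of the optimum in the weights, and Varian's argument gives a Sperner labeling of the simplex of weights. Two limits follow, one in the mesh of the subdivision and one in the size of the penalty.

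Cole and Tao [7] treat expected utility over finitely many allocations closed under swaps. They apply Kakutani's theorem to pairs of a lottery and a weight vector, adjusting the weights in response to envy. Caragiannis, Hansen, and Rathi [6] simplify that proof by replacing the adjustment with conditional linear constraints. Both proofs bound the weights from below by a constant that depends on the finiteness of the problem.

Becker, Brandt, and Rammohan [3] study the assignment of one object to each agent. They extend the pseudo-market to continuous, convex preferences. For skew-symmetric bilinear preferences they also give a Kakutani argument, in which an agent's weight is increased by her envy above a threshold.

Echenique, Erlanson, and Vakarova [8] work with expected utility on a polytope of allocations. They take a fixed point in allocations and weights, where the weights are bounded away from zero and respond to envy in excess of $\epsilon$, and then let $\epsilon$ tend to zero. They also report an independent existence result of Citanna and Tvede, which I have not seen.

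The arguments of [3, 7, 8] are the closest to mine, and the idea of favoring envious agents is already there. In their finite-dimensional linear settings, [6, 7, 8] obtain full Pareto efficiency, which is not claimed in [14] or here. Even if only weak efficiency is sought, a direct transfer of their scheme to the present model would keep the weights as a second unknown. It would also call on Berge's theorem and an infinite-dimensional version of Kakutani's theorem.

The last step of my proof is the classical argument that an irreflexive relation with convex upper sections and open lower sections has a maximal element on a compact convex set. See Fan [10], Browder [5], Sonnenschein [13], and Yannelis and Prabhakar [16]. I write it out, following Browder's method, so that only Brouwer's theorem is needed. What is new, as far as I know, is the relation to which it is applied: Definition 4.1 and its convexity, Lemma 4.3.

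## 3. Set Up

The model is that of [14]. The set of agents is $J=\{1,\dots,N\}$, and their common consumption space $Y$ is metrizable.

#### The space of feasible random allocations

The feasible deterministic allocations form a nonempty set $X\subset Y^N$ that is

- **compact**, and
- **permutation-invariant**: exchanging two coordinates of a point of $X$ gives a point of $X$.

A random allocation is an element $p$ of $\Delta(X)$, the set of Borel probability measures on $X$ with the weak-\* topology. This set is convex, and it is compact because $X$ is compact and metrizable [2, Chapter 15].

Agent $j$ receives the marginal $p^j\in\Delta(Y)$. The map $p\mapsto p^j$ is affine and continuous, since $\int f\,dp^j=\int f(y_j)\,dp(y)$ for every bounded continuous $f$ on $Y$.

Every permutation $\sigma$ of $J$ is a product of transpositions, so the map $y\mapsto(y_{\sigma(1)},\dots,y_{\sigma(N)})$ sends $X$ into itself. The image of $p$ under this map is a random allocation $p_\sigma\in\Delta(X)$ with

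$$
(p_\sigma)^j=p^{\sigma(j)}\qquad\text{for all } j\in J. \tag{1}
$$

#### Preferences

Agent $j$ evaluates her lottery by a **continuous, concave** function $U_j:\Delta(Y)\to\mathbb R$.

### 3.1 Definitions

**Definition 3.1 (weak Pareto efficiency).** An allocation $p\in\Delta(X)$ is **weak Pareto efficient** if no $q\in\Delta(X)$ satisfies $U_j(q^j)>U_j(p^j)$ for all $j\in J$.

**Definition 3.2 (Envy).** Agent $j$ **envies** agent $k$ at $p$ if she would gain from swapping lotteries with $k$, that is, if $U_j(p^k)>U_j(p^j)$. She is **envious** if she envies someone. The allocation is **envy-free** if nobody is envious.

## 4. Existence result

For $p,q\in\Delta(X)$, define the **envy** of agent $j$ at $p$ and her **gain** from moving to $q$ by

$$
e_j(p)=\max_{k\in J}U_j(p^k)-U_j(p^j),
\qquad
g_j(q,p)=U_j(q^j)-U_j(p^j).
$$

Both are continuous in $p$. The envy $e_j(p)$ is nonnegative, and it is positive exactly when $j$ is envious. The gain $g_j(q,p)$ is concave in $q$ and vanishes at $q=p$.

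**Definition 4.1 (Objection).** An allocation $q\in\Delta(X)$ is an **objection** to $p$ if at least one of the following holds:

$$
\min_{j\in J}\, g_j(q,p)>0, \tag{P}
$$

$$
\sum_{j\in J}e_j(p)\,g_j(q,p)>0. \tag{E}
$$

### 4.1 Existence of an objection to envy

**Lemma 4.2.** *An allocation with no objection is weak Pareto efficient and envy-free.*

*Proof.* If $p$ is not weak Pareto efficient, some $q$ satisfies (P).

Suppose that some agent $i$ is envious at $p$. Let each envious agent point to one agent whom she envies, and let every other agent point to $i$. Since $J$ is finite, the pointers contain a cycle. The cycle includes an envious agent, because any member who is not envious is followed by $i$.

Let $\sigma$ be the permutation that sends each member of the cycle to the agent she points to and fixes everyone else. By (1),

$$
\sum_{j\in J}e_j(p)\,g_j(p_\sigma,p)=\sum_{j\text{ on the cycle}}e_j(p)\,\bigl[U_j(p^{\sigma(j)})-U_j(p^j)\bigr].
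$$

For an envious member both factors are positive. For any other member the first factor is zero. Hence $q=p_\sigma$ satisfies (E). ∎

### 4.2 Convexity of the set of objections

**Lemma 4.3.** *The objections to $p$ form a convex set that does not contain $p$.*

*Proof.* If $e_j(p)=0$ for all $j$, then (E) never holds, so the objections are the solutions of (P). Otherwise (P) implies (E), so the objections are the solutions of (E). In either case they are the points at which a single concave function of $q$ is positive, and this function vanishes at $q=p$. ∎

### 4.3 Existence theorem

I use **Brouwer's theorem** in its usual form [4]: a continuous map from a nonempty, compact, convex subset of a finite-dimensional space into itself has a fixed point.

**Theorem 4.4** (Vakarova [14, Theorem 4.8]). *Let $Y$ be metrizable, let $X\subset Y^N$ be nonempty, compact and permutation-invariant, and let each $U_j:\Delta(Y)\to\mathbb R$ be continuous and concave. Then some $p\in\Delta(X)$ is weak Pareto efficient and envy-free.*

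*Proof.* Suppose not. By Lemma 4.2, every allocation has an objection. The function

$$
s(q,p)=\max\Bigl\{0,\ \min_{j\in J} g_j(q,p),\ \sum_{j\in J}e_j(p)\,g_j(q,p)\Bigr\}
$$

is continuous in $p$, and it is positive exactly when $q$ is an objection to $p$. The open sets $\{p: s(q,p)>0\}$, for $q\in\Delta(X)$, therefore cover the compact set $\Delta(X)$. Choose $q_1,\dots,q_m$ whose sets already cover it, and define

$$
\Phi(p)=\frac{\sum_{t=1}^m s(q_t,p)\,q_t}{\sum_{t=1}^m s(q_t,p)}.
$$

The denominator is always positive, so $\Phi$ maps the convex hull of $q_1,\dots,q_m$ continuously into itself. This hull is a finite-dimensional polytope, on which the weak-\* topology is the Euclidean one. By Brouwer's theorem, $\Phi(p)=p$ for some $p$.

Every $q_t$ with a positive coefficient in $\Phi(p)$ is an objection to $p$. Thus $p$ is a convex combination of objections to $p$, contradicting Lemma 4.3. ∎

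## 5. Applications

The argument of Section 4 does not depend on allocations being measures, or on gains being differences of utilities. It therefore proves the following statement as well. The Appendix lists the substitutions.

**Proposition 5.1.** *Let $Z$ be a convex subset of a Hausdorff topological vector space, and let $K\subset Z^N$ be nonempty, compact, convex and permutation-invariant. For each $j$, let $\phi_j:Z\times Z\to\mathbb R$ be continuous and concave in its first argument, with $\phi_j(z,z)=0$ for all $z$. Then there is $p=(p^1,\dots,p^N)\in K$ such that*

1. *no $q\in K$ satisfies $\phi_j(q^j,p^j)>0$ for all $j$, and*
2. *$\phi_j(p^k,p^j)\le 0$ for all $j$ and $k$.*

If $\phi_j(z,z')>0$ means that agent $j$ strictly prefers $z$ to $z'$, the two conclusions are weak Pareto efficiency and envy-freeness.

### 5.1 Allocating indivisible goods without transitivity

Let $Y$ be finite and let $X\subset Y^N$ be nonempty and permutation-invariant. Take $Z=\Delta(Y)$ and $K=\{(p^1,\dots,p^N):p\in\Delta(X)\}$. The set $K$ is a polytope, and it is permutation-invariant by (1).

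A skew-symmetric bilinear function $\phi_j$ satisfies the hypotheses of Proposition 5.1, although the preferences it describes may be cyclic. A weak Pareto efficient, envy-free random allocation therefore exists for such preferences. When $X$ is the set of one-to-one assignments of $N$ objects, this is Corollary 4 of [3]. Here $Y$ may also consist of bundles.

### 5.2 The cake cutting problem

Let $\mu_1,\dots,\mu_N$ be finite measures on an arbitrary measurable space, and put $\mu=\sum_j\mu_j$. Take $Z=L^\infty(\mu)$ with the weak-\* topology. Let $K$ be the set of partitions of unity, that is, of profiles $(f_1,\dots,f_N)$ with $f_j\ge0$ and $\sum_j f_j=1$ almost everywhere. This set is nonempty, convex and permutation-invariant. It is bounded and weak-\* closed, hence compact by the Banach–Alaoglu theorem.

The linear functions $\phi_j(f,h)=\int(f-h)\,d\mu_j$ are continuous, because $\mu_j$ has a density in $L^1(\mu)$. Proposition 5.1 gives a weak Pareto efficient, envy-free partition of unity. Existence in this problem is known (see Akin [1]), but this derivation does not need the topological assumptions on the cake made in [14, Section 5.3].

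## 6. Conclusion

Vakarova's theorem follows from Brouwer's once inefficiency and envy are treated as two grounds for a single kind of objection. Each assumption then has one role. Permutation invariance turns envy into an objection, and concavity makes the set of objections convex. Compactness and continuity allow objections to be averaged into a continuous map of a polytope.

## Appendix

*Proof of Proposition 5.1.* In Section 4, replace $\Delta(X)$ by $K$, say that $j$ envies $k$ if $\phi_j(p^k,p^j)>0$, and put

$$
e_j(p)=\max_{k\in J}\phi_j(p^k,p^j),\qquad
g_j(q,p)=\phi_j(q^j,p^j),\qquad
p_\sigma=(p^{\sigma(1)},\dots,p^{\sigma(N)})\in K.
$$

Taking $k=j$ shows that $e_j(p)\ge0$, and $e_j(p)>0$ exactly when $j$ is envious. The gain $g_j(p_\sigma,p)=\phi_j(p^{\sigma(j)},p^j)$ is positive if $j$ envies $\sigma(j)$ and zero if $\sigma(j)=j$. This is all that the proof of Lemma 4.2 uses.

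Lemma 4.3 holds because $g_j(q,p)$ is concave in $q$ and vanishes at $q=p$.

Finally, $e_j$ and $g_j$ are continuous in $p$, the set $K$ is compact and convex, and a finite-dimensional subspace of a Hausdorff topological vector space carries the Euclidean topology. The proof of Theorem 4.4 therefore applies unchanged. ∎
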